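\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\title{Strong Playability of Imbalanced Multi-Player RPS Games:\\ A Short Proof for Any Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maimon constructed imbalanced $m$-player Rock-Paper-Scissors games on $2k+1$ objects and on countably many objects. Assuming a conjecture, and with the help of computer algebra, he showed that for $m<50$ these games are strongly playable: in every Nash equilibrium, every object is chosen with positive probability by some player. We give a short elementary proof that holds for all $m\geq 2$ and needs neither the conjecture nor a computer. We also show that the countable game has a symmetric equilibrium.
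\end{abstract}

\tableofcontents

\section{Introduction: Playability and the Imbalanced Games}

How lopsided can a game of Rock-Paper-Scissors, $RPS$, become before some object drops out of equilibrium play? Maimon studied this question for two players in \cite{MaimonI} and for $m$ players in \cite{MaimonII}. The main theorem of the second paper \cite[Theorem 4.2]{MaimonII} states that the imbalanced $(m,2k+1)$-$RPS$ and its countable version are playable, and that they are strongly playable for up to $50$ players. The proof there has two costly ingredients. The three-object case is reduced to a family of polynomial systems, which are checked by computer, and this causes the bound on $m$. The inductive step assumes a conjecture on equilibrium probabilities \cite[Conjecture 4.1]{MaimonII}. We know of no other earlier proof.

Here we prove the theorem unconditionally for every $m\geq2$ (Theorem \ref{main}). The only result from game theory that we quote is Nash's existence theorem. We do not prove Conjecture 4.1 of \cite{MaimonII}, which turns out not to be needed, and we do not revisit that paper's separate results on measures of imbalance.

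Three ideas are taken from \cite{MaimonII}: an induction showing that two players reach each level, the cycle of dominations in our Lemma \ref{cycle}, and the device of letting one player mirror another. The new part is Section \ref{key}, where a few explicit deviations replace both the computation and the conjecture. We also add an existence argument for the countable game, to which Nash's theorem does not directly apply.

\subsubsection*{Payoffs in Multiplayer $RPS$ Games}

Each of $m\geq2$ players chooses an object, and the rules select one of the chosen objects as the winner. If $w$ players chose it, each of them receives $\frac{m-w}{w}$ and everyone else receives $-1$. We say that each winner has \emph{share} $1/w$ and each loser has share $0$. A payoff is $m$ times the share, minus $1$, so we may work with shares throughout. A player \emph{wins alone} if her share is $1$.

\subsection{Playability}

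A mixed strategy is a probability distribution on the finite or countable set of objects, and the players randomize independently. A player \emph{uses} an object if she chooses it with positive probability. In a Nash equilibrium, every object that a player uses maximizes her expected share.

\begin{defi}[Playable and Strongly Playable \cite{MaimonI,MaimonII}]
A game is \emph{playable} if it has a Nash equilibrium in which every object is used by some player. It is \emph{strongly playable} if, in addition, all of its Nash equilibria are of this kind.
\end{defi}

\subsection{The Iterated Blow-Up}

In the imbalanced $(m,3)$-$RPS$, the usual rules decide between two distinct objects, and $R$ wins when all three appear. The larger games of \cite{MaimonII} come from repeatedly blowing up $S$. That is, $S$ is replaced by a new copy of the game, and whenever $S$ would have won, the players in that copy compete among themselves. Unwinding the recursion gives the following rule.

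\begin{defi}[The Imbalanced Games]\label{game}
Fix $m\geq2$ and $k\in\{1,2,\dots\}\cup\{\infty\}$. The game $G_k$ has a \emph{rock} $R_l$ and a \emph{paper} $P_l$ of \emph{level} $l$ for each integer $1\leq l\leq k$. If $k$ is finite, it has one more object $S$, to which we assign level $k+1$. Let $d$ be the largest level among the chosen objects.
\begin{enumerate}
\item If a rock of level less than $d$ is chosen, the chosen rock of smallest level wins.
\item Otherwise a chosen object of level $d$ wins, with $P_d$ beating $R_d$ if both are chosen.
\end{enumerate}
For finite $k$ this is the imbalanced $(m,2k+1)$-$RPS$, and $G_\infty$ is the imbalanced $(m,\N)$-$RPS$.
\end{defi}

The winning object depends only on the set of chosen objects. In particular, a player wins if she picks the object that wins among her opponents.

\section{A Single Level of the Game}\label{level}

We say that a player \emph{reaches} level $l$ if she uses an object of level at least $l$. In this section and the next, we fix a Nash equilibrium of $G_k$ and an integer $1\leq l\leq k$ such that \emph{at least two players reach level $l$}. We write $R=R_l$ and $P=P_l$, and call an object \emph{deep} if its level exceeds $l$.

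We first remove the rocks of smaller level by conditioning. Let $E_j$ be the event that player $j$ does not choose a rock of level less than $l$. Let $u_i(o)$ be the expected share of player $i$ from choosing $o$, given that $E_j$ occurs for every $j\neq i$.

\begin{lem}[Conditioning]\label{condition}
Every $E_j$ has positive probability. If player $i$ uses an object $o$ of level at least $l$, then $u_i(o)\geq u_i(o')$ for every object $o'$, of any level.
\end{lem}

\begin{proof}
Every player has a positive expected share in equilibrium, since she could fix a list of opposing choices of positive probability and pick the object that wins among them. An object of level at least $l$ loses unless $E_j$ occurs for every opponent $j$. Applying this to two players who reach level $l$ proves the first claim. Now put $c=\prod_{j\neq i}\Pr(E_j)>0$. The unconditional expected share of $o$ equals $c\,u_i(o)$, and that of $o'$ is at least $c\,u_i(o')$. Since $o$ is a best reply, the second claim follows.
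\end{proof}

Until the end of Section \ref{key}, all probabilities are conditioned on all the $E_j$. The choices remain independent, and each object of level at least $l$ has the same users as before. The only remaining choices of smaller level are papers, which have no effect once an object of level at least $l$ is chosen.

\begin{lem}[The Cycle of Dominations]\label{cycle}
The following hold.
\begin{enumerate}
\item[(a)] If a player uses $R$, then some other player uses a deep object.
\item[(b)] If $P$ is used, then $R$ is used.
\item[(c)] If a deep object is used, then $P$ is used.
\end{enumerate}
Consequently $R$, $P$, and some deep object are all used.
\end{lem}

\begin{proof}
If one of the statements fails, we find a switch in which the new object wins alone whenever the old one would have won. Such a switch never lowers the share. It contradicts Lemma \ref{condition} if, with positive probability, the new object wins while the old one would not have won alone.

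(a) Suppose that $i$ uses $R$ and no opponent uses a deep object. Switch to $P$. It always wins, and it wins alone whenever $R$ would have won. With positive probability some opponent chooses $R$ or $P$, and then $R$ would not have won alone.

(b) Suppose that $i$ uses $P$ and nobody uses $R$. Whenever $P$ would have won, any deep object wins alone. Fix opposing choices of positive probability that include an object of level at least $l$. Against them $P$ does not win alone, but some deep object wins: the winner among the opponents if one of their choices is deep, and any deep object otherwise. Switch to that object.

(c) Suppose that a deep object is used and $P$ is not. A player who switches from a deep object to $R$ always wins, and wins alone whenever the deep object would have won. Some outcome of positive probability contains a deep choice and a second choice that is deep or $R$. In either case, some player with a deep choice does not win alone. Let that player switch.

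Finally, some object of level at least $l$ is used, so (a), (b), and (c) give the last claim.
\end{proof}

\section{Two Players Reach the Next Level}\label{key}

It remains to rule out that only one player uses deep objects. For $k=l=1$, the following theorem extends \cite[Theorem 3.1]{MaimonII} from $m<50$ to all $m\geq 2$, as conjectured there.

\begin{thm}\label{two}
Let $m\geq 2$, and let $l$ be an integer with $1\leq l\leq k$. If at least two players reach level $l$ in a Nash equilibrium of $G_k$, then at least two players reach level $l+1$.
\end{thm}

\begin{proof}
By Lemma \ref{cycle}, some player $q$ uses a deep object. Suppose that nobody else does. By the same lemma, $q$ does not use $R$, but some other player does. Let $s>0$ be the probability that $q$ chooses a deep object, and let $D$ be her strategy conditioned on doing so. For $j\neq q$, let $r_j$ and $p_j$ be the probabilities that $j$ chooses $R$ and $P$, and put
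\[
\alpha=\prod_{j\neq q}(1-r_j),\qquad
\beta=\prod_{j\neq q}(1-p_j),\qquad
\gamma=\prod_{j\neq q}\Bigl(1-\frac{p_j}{2}\Bigr).
\]
We write $\alpha_i,\beta_i,\gamma_i$ for these products with the factor of player $i$ omitted. Note that $\beta_i\leq\gamma_i^2$.

Let $N$ be the number of opponents of $q$ who choose $P$. Since $1+N\leq 2^N$, Lemma \ref{condition} gives
\begin{equation}\label{Q}
\alpha=u_q(D)\geq u_q(P)=\E\Bigl[\frac1{1+N}\Bigr]\geq\E\bigl[2^{-N}\bigr]=\gamma>0 .
\end{equation}
As $\alpha<1$, we have $\gamma<1$. Hence some player other than $q$ uses $P$.

Now take a player $i\neq q$, and let $a$ and $b$ count her opponents, including $q$, who choose $R$ and $P$ respectively. She can mirror $q$ by drawing independently from $D$. If both choose deep objects and $a=0$, their shares sum to $1$, so by symmetry each expects $\frac12$. Her shares, averaged over the draws from $D$, are therefore as follows.
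\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llccc}
\toprule
Choice of $q$ & Rocks & $R$ & $P$ & $D$\\
\midrule
deep & $a=0$ & $1$ & $0$ & $1/2$\\
deep & $a\geq1$ & $1/(a+1)$ & $0$ & $0$\\
not deep & $a=0$ & $\one_{b=0}$ & $1/(b+1)$ & $1$\\
not deep & $a\geq1$ & $\one_{b=0}/(a+1)$ & $1/(b+1)$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Since $q$ does not use $R$, the count $a$ is independent of her choice, and $\Pr(a=0)=\alpha_i$.

\medskip
\noindent\textbf{The first level.} Suppose that $l=1$, and let $j\neq q$ use $P$. Whenever the choice of $q$ is not deep it is $P$, so $j$ then faces $b\geq N$ papers. By \eqref{Q},
\[
u_j(P)\leq(1-s)\,u_q(P)\leq(1-s)\,\alpha<\Bigl(1-\frac s2\Bigr)\alpha_j=u_j(D),
\]
contradicting Lemma \ref{condition}. From now on, $l\geq2$.

\medskip
\noindent\textbf{Users of $P$.} Let $j\neq q$ use $P$. In the four rows of the table, the combination of columns $R+D-2P$ is at least $\frac32$, $0$, $0$, $-2$ respectively. Thus
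\[
0\geq u_j(R)+u_j(D)-2u_j(P)\geq\tfrac32 s\alpha_j-2(1-s)(1-\alpha_j).
\]
As $\alpha_j>0$, this forces $s<1$. With $t=s/(1-s)>0$, it reads
\begin{equation}\label{P}
3t\alpha_j\leq4(1-\alpha_j).
\end{equation}

\medskip
\noindent\textbf{Users of $R$.} Let $i$ use $R$. Let $B$ be the event that no player other than $i$ and $q$ chooses $P$, so that $\Pr(B)=\beta_i$, and $b=0$ implies $B$. In the four rows, $2D-2R$ is at least $-1$, $-1$, $2\cdot\one_{B^c}$, $-\one_B$ respectively. The pair $(a,\one_B)$ is independent of the choice of $q$, so
\[
0\geq2u_i(D)-2u_i(R)\geq-s+(1-s)\bigl[\,2\Pr(a=0,\,B^c)-\Pr(a\geq1,\,B)\,\bigr].
\]
The bracket equals $2\alpha_i-\beta_i-\Pr(a=0,\,B)$, and $\Pr(a=0,\,B)=\prod_{j\neq i,q}(1-r_j-p_j)\leq\alpha_i\beta_i$. Therefore
\begin{equation}\label{R}
t\geq\alpha_i(2-\beta_i)-\beta_i .
\end{equation}

Player $i$ could also switch from $R$ to $R_{l-1}$, which wins alone whenever an opponent chooses an object of level at least $l$. If the choice of $q$ is deep, the switch loses nothing. Otherwise it gains $1$ on $B^c$ and loses at most $1$ on $B$. So Lemma \ref{condition} gives $0\geq(1-s)(1-2\beta_i)$, that is,
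\begin{equation}\label{K}
\beta_i\geq\tfrac12 .
\end{equation}

\medskip
\noindent\textbf{The contradiction.} By \eqref{Q}, the positive numbers $\rho_j=(1-r_j)/(1-p_j/2)$, for $j\neq q$, have product at least $1$. Among the users of $R$, choose $i$ with the smallest $\rho_i$, and put $z=\gamma_i$. The product is still at least $1$ after $\rho_i$ is omitted. This is clear if $\rho_i\leq1$. If $\rho_i>1$, then every factor is at least $1$, because $r_j=0$ implies $\rho_j\geq1$. Hence $\alpha_i\geq z$.

There is also a user $j\neq q$ of $P$ with $\alpha_j\geq z$. If $p_i>0$, take $j=i$. If $p_i=0$, any such user will do, since then $\alpha_j\geq\alpha\geq\gamma=z$.

Now \eqref{P} gives $3tz\leq4(1-z)$, so $z<1$. Since $\alpha_i\geq z$ and $\beta_i\leq z^2$, inequality \eqref{R} gives
\[
t\geq z(2-z^2)-z^2=z(1-z)(2+z).
\]
Together these yield $3z^2(2+z)\leq4$. But $z^2\geq\beta_i\geq\frac12$ by \eqref{K}, so $z>\frac23$ and
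\[
3z^2(2+z)>\tfrac32\cdot\tfrac83=4 .
\]
This contradiction proves the theorem.
\end{proof}

\section{The Imbalanced Games are Strongly Playable for All $m\geq2$}

We use the following form of Nash's theorem \cite[Theorem 2]{Nash}: a finite game that is invariant under all permutations of the players has a symmetric equilibrium, meaning one in which all players have the same mixed strategy.

\begin{thm}\label{main}
For every $m\geq2$ and every integer $k\geq1$, the imbalanced $(m,2k+1)$-$RPS$ and the imbalanced $(m,\N)$-$RPS$ have symmetric Nash equilibria, and both games are playable and strongly playable. In every Nash equilibrium of the finite game, at least two players use $S$.
\end{thm}

\begin{proof}
Take any Nash equilibrium of $G_k$, with $k$ finite or infinite. All $m\geq2$ players reach level $1$. By Theorem \ref{two} and induction, at least two players reach every level. For finite $k$, this means that at least two players use $S$. By Lemma \ref{cycle}, every $R_l$ and every $P_l$ is used. It remains only to show that symmetric equilibria exist.

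For finite $k$, Nash's theorem gives one, with common strategy $\sigma_k$. Each player has expected share $1/m$, and $\sigma_k$ uses every object. Hence every object of $G_k$ earns exactly $1/m$ against $m-1$ opponents playing $\sigma_k$.

For $G_\infty$, pass to a subsequence along which $\sigma_k(R_l)$ and $\sigma_k(P_l)$ converge for every $l$, and call the limits $\sigma(R_l)$ and $\sigma(P_l)$. They sum to $1-e$ for some $e\geq0$. Make $\sigma$ a probability distribution by putting mass $e$ on an auxiliary object of level $\infty$, keeping the winning rule of Definition \ref{game}. The share of $R_l$ or $P_l$ does not distinguish between opposing objects of level greater than $l$. Its expectation is therefore a polynomial in the probabilities of $R_1,P_1,\dots,R_l,P_l$, and this polynomial is the same in the auxiliary game and in every $G_k$ with $k\geq l$. So every $R_l$ and every $P_l$ earns exactly $1/m$ against opponents playing $\sigma$.

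Fix the opponents' choices, and let $l$ exceed every finite level among them. Then $P_l$ wins alone if all the opponents chose papers, and loses otherwise. Likewise, $R_l$ wins alone if all of them chose papers or the auxiliary object, and loses otherwise. Put $p=\sum_l\sigma(P_l)$. Letting $l\to\infty$, bounded convergence gives
\[
p^{\,m-1}=\frac1m=(p+e)^{m-1}.
\]
Thus $e=0$. So $\sigma$ is a mixed strategy of $G_\infty$ against which all objects earn the same share, and it defines a symmetric Nash equilibrium.
\end{proof}

\end{document}
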